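Claude

*Autonomous unpublished manuscript*

Technical Note

# Tight Hardness of Bounding the Loss from Approximate Optimal-Value Functions

**Abstract.** A policy that is greedy for a value function within $\epsilon$ of the optimal one loses at most $2\gamma\epsilon/(1-\gamma)$ (Singh & Yee, 1994). Some tasks attain this bound, but one may hope to improve it on other tasks by examining their payoffs and transitions. This note determines how much improvement can be guaranteed in polynomial time. For every fixed rational $\gamma\in(0,1)$ and every $\eta>0$, it is NP-hard to distinguish two kinds of finite task. In the first, some $\epsilon$-approximation attains the bound exactly. In the second, the greedy policies of *all* value functions, however inaccurate, lose at most $(1+\eta)2\gamma\epsilon$. Linear programming estimates a task's worst-case loss within a factor of $1/(1-\gamma)$, and we show that every smaller constant factor is NP-hard, even with two actions per state. Hardness extends to approximate payoffs, Bellman residuals, and lookahead of any fixed depth. For approximate Q-functions, by contrast, the worst-case loss can be computed exactly in polynomial time.

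**Keywords:** Reinforcement learning, Markov decision processes, function approximation, performance loss, hardness of approximation

## 1. Introduction

Methods based on dynamic programming usually end with an approximate value function, from which actions are chosen greedily. The standard justification is the theorem of Singh and Yee (1994), which sharpens a result of Bertsekas (1987): an error of $\epsilon$ costs at most $2\gamma\epsilon/(1-\gamma)$, where $\gamma$ is the discount factor. A small example attains the bound (Bertsekas & Tsitsiklis, 1996, Section 6.1). Sharp examples are also known for Bellman residuals (Williams & Baird, 1993) and for shortest path tasks (Hansson & Wahlberg, 2026). Such examples exclude only improvements that hold for every task. They leave room for bounds that use properties of the task at hand, such as the concentration of its state distributions (Munos, 2007) or its action gaps (Farahmand, 2011). The factor $1/(1-\gamma)$ is a natural target, because it presumes that a single error pattern can mislead the agent at every step. Could some efficiently computable quantity remove this factor, or at least reduce it, whenever no such pattern exists?

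This note shows that none can, unless P = NP. Every valid bound that is computed in polynomial time from the task and $\epsilon$ is at least the full $2\gamma\epsilon/(1-\gamma)$ on some tasks where no value function loses much more than $2\gamma\epsilon$. This holds for each fixed rational $\gamma$, on stochastic tasks with a bounded number of actions. A second construction shows that $1/(1-\gamma)$ is exactly the best factor within which the worst-case loss can be estimated in polynomial time, even with two actions.

The closest hardness results known to us concern other problems. Petrik and Zilberstein (2011) show that minimizing the Bellman residual over a linear class is NP-hard. When uncertain transition probabilities are coupled across states, it is NP-hard to evaluate a policy (Wiesemann et al., 2013) and to find a near-optimal one (Kitamura et al., 2026). Lu et al. (2018) observe that a restricted class of Q-functions couples the greedy choices at different states. In those works the coupling comes from a function class or uncertainty set supplied with the problem. Here the model is known, and the error at each state ranges freely over an interval.

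## 2. Problem statement and theorems

A *task* $M$ is a Markov decision process with a finite state set $X$, finite action sets $A(x)$, payoffs $R(x,a)$, transition probabilities $P_{xx'}(a)$, and discount factor $\gamma\in(0,1)$. All numerical data are rational and are listed explicitly. We write $V_\pi$ for the value function of a stationary deterministic policy $\pi$, $V^*$ for the optimal value function, and $\|\cdot\|$ for the maximum norm. A policy is *greedy* for $\tilde V$ if at each state it attains the maximum in

$$(T\tilde V)(x)=\max_{a\in A(x)}\Big[R(x,a)+\gamma\sum_{x'}P_{xx'}(a)\tilde V(x')\Big].$$

Ties may be broken in any way. The *gap* of an action is $\Delta(x,a)=V^*(x)-R(x,a)-\gamma\sum_{x'}P_{xx'}(a)V^*(x')\ge0$. The *loss* $L_\pi=V^*-V_\pi$ is the expected discounted sum of the gaps of the actions taken:

$$L_\pi(x)=\Delta(x,\pi(x))+\gamma\sum_{x'}P_{xx'}(\pi(x))L_\pi(x').\tag{1}$$

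The best bound that is valid for $M$ at accuracy $\epsilon$ is its *worst-case loss*,

$$\Lambda_M(\epsilon)\overset{\text{def}}{=}\max\big\{L_\pi(x): x\in X,\ \|\tilde V-V^*\|\le\epsilon,\ \pi\text{ greedy for }\tilde V\big\}.$$

We write $\Lambda_M(\infty)$ when $\tilde V$ is unrestricted.

There is an easy estimate of $\Lambda_M(\epsilon)$. Let $D$ be the largest gap of an action that is greedy for some $\tilde V$ within $\epsilon$ of $V^*$. It is found by solving one linear feasibility problem for each state-action pair. Comparing a greedy action with an optimal one gives $D\le2\gamma\epsilon$, so (1) yields

$$D\le\Lambda_M(\epsilon)\le\frac{D}{1-\gamma}\le\frac{2\gamma\epsilon}{1-\gamma}.\tag{2}$$

This is essentially the argument of Singh and Yee, and it locates $\Lambda_M(\epsilon)$ within a factor of $1/(1-\gamma)$. The first theorem says that the two ends of this range cannot be told apart. We call it *NP-hard to distinguish* case (I) from case (II) if a polynomial-time map sends satisfiable 3-CNF formulas to case (I) and unsatisfiable ones to case (II).

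**THEOREM 1.** *Fix rational $\epsilon>0$ and $\eta>0$.*

*(a) For each fixed rational $\gamma\in(0,1)$, it is NP-hard to distinguish*

$$\text{(I)}\ \ \Lambda_M(\epsilon)=\frac{2\gamma\epsilon}{1-\gamma}\qquad\text{from}\qquad\text{(II)}\ \ \Lambda_M(\infty)\le(1+\eta)\,2\gamma\epsilon .$$

*The number of actions per state is bounded in terms of $\gamma$ and $\eta$.*

*(b) Fix an integer $K\ge1$ and replace $\Lambda_M(\infty)$ in (II) by $\Lambda_M(K\epsilon)$. Then the reduction can take any rational $\gamma\in(0,1)$ as part of its input, and the number of actions is bounded in terms of $K$ and $\eta$ alone.*

Our reductions start from *Label Cover*. An instance is a bipartite graph with sides $U$ and $W$, regular on each side, together with label sets $S$ and $\Sigma$ and a map $\phi_{uw}:S\to\Sigma$ for each edge. A labeling gives each $u\in U$ a label $s(u)\in S$ and each $w\in W$ a label $\tau(w)\in\Sigma$. It satisfies the edge $uw$ if $\phi_{uw}(s(u))=\tau(w)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form).

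> For each $\delta>0$, it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta$, with the degrees, $|S|$, and $|\Sigma|$ bounded in terms of $\delta$.

In the proof, an action at $u$ proposes labels for the neighbors of $u$, and it is *charged* for being consistent. Any value function has a favorite label at each vertex of $W$. It can make the agent pay repeatedly only if these favorites form a good labeling.

**Proof:** We may assume $\eta\le1/2$. For part (a), set $\lambda=0$ and $\delta=\eta(1-\gamma)/2$. For part (b), set $\lambda=1/(2K)$ and $\delta=\eta/(8K)$. In both parts $\delta\le1/4$. Take a Label Cover instance for this $\delta$. Add to $\Sigma$ a label $\bot$ outside the range of every $\phi_{uw}$, which does not change the value. Let $N(u)$ be the set of neighbors of $u\in U$, and let $k=|N(u)|$. For a map $a:N(u)\to\Sigma$, define

$$c_u(a)=\max_{s\in S}\frac{|\{w\in N(u):\phi_{uw}(s)=a(w)\}|}{k},\qquad
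p_u(a)=\begin{cases}1&\text{if }c_u(a)=1,\\ 1-\lambda&\text{otherwise.}\end{cases}$$

The task has a state $(y,u)$ for each $y\in W\times\Sigma$ and $u\in U$. It also has an absorbing state $g$ with zero payoff. The actions at $(y,u)$ are the $|\Sigma|^k$ maps $a:N(u)\to\Sigma$, and action $a$ has payoff $-2\gamma\epsilon\,p_u(a)c_u(a)$. With probability $1-p_u(a)$ it leads to $g$. Otherwise it leads to $((w,a(w)),u')$, where $w\in N(u)$ and $u'\in U$ are uniform and independent.

The task can be written down in polynomial time. No payoff is positive, and the constant map $\bot$ has payoff zero. Hence $V^*=0$ and $\Delta=-R$.

Given $\tilde V$, put

$$z(y)=\frac1{2\epsilon}\Big[\frac1{|U|}\sum_{u'\in U}\tilde V(y,u')-\tilde V(g)\Big],\qquad z_u(a)=\frac1k\sum_{w\in N(u)}z(w,a(w)).$$

At $(y,u)$, a greedy policy maximizes $\gamma\tilde V(g)$ plus $2\gamma\epsilon$ times the *score*

$$p_u(a)\,\big[z_u(a)-c_u(a)\big].\tag{3}$$

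For a map $\tau:W\to\Sigma$, let $\tau_u$ denote its restriction to $N(u)$, regarded as an action.

*Suppose that the value is 1.* Let $(s,\tau)$ satisfy every edge. Set $\tilde V=\epsilon$ at all states of the form $((w,\tau(w)),u)$, and set $\tilde V=-\epsilon$ everywhere else, including at $g$. Then $z_u(a)$ is the fraction of $N(u)$ on which $a$ agrees with $\tau$. Taking the label $s(u)$ in the definition of $c_u$ shows that $z_u(a)\le c_u(a)$, so no score is positive.

The action $\tau_u$ has $z_u(\tau_u)=c_u(\tau_u)=1$ and score zero. The policy $\pi(y,u)=\tau_u$ is therefore greedy. It never enters $g$, and it pays $2\gamma\epsilon$ at every step. Together with (2), this proves (I).

*Suppose that the value is at most $\delta$.* Let $\tilde V$ be arbitrary in part (a), and let $\|\tilde V\|\le K\epsilon$ in part (b). In either part, $\lambda z(y)\le1/2$ for all $y$. Choose $\tau(w)$ to maximize $z(w,\cdot)$, so that $z_u(a)\le z_u(\tau_u)$ for all $u$ and $a$. Giving each $u$ its best label against $\tau$ shows that

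$$\frac1{|U|}\sum_{u\in U}c_u(\tau_u)\le\delta.\tag{4}$$

Call $u$ *safe* if $c_u(\tau_u)<1/2$. By (4), at least half of the vertices of $U$ are safe.

Let $a$ be greedy at a state $(y,u)$ with $u$ safe. If $c_u(a)=1$, then comparing the scores of $a$ and $\tau_u$ gives

$$z_u(a)-1\ \ge\ (1-\lambda)\big[z_u(\tau_u)-c_u(\tau_u)\big]\ \ge\ (1-\lambda)\big[z_u(a)-c_u(\tau_u)\big].$$

This implies $\lambda z_u(a)\ge1-(1-\lambda)c_u(\tau_u)>1/2$, which is impossible. Thus $p_u(a)=p_u(\tau_u)=1-\lambda$. Comparing the scores again gives

$$c_u(a)\le c_u(\tau_u)+z_u(a)-z_u(\tau_u)\le c_u(\tau_u).$$

No gap exceeds $2\gamma\epsilon$. Hence, whether or not $u$ is safe, every greedy action at $(y,u)$ has gap at most $4\gamma\epsilon\,c_u(\tau_u)$.

Now let $\pi$ be greedy, and put $\ell=\max_y|U|^{-1}\sum_uL_\pi(y,u)$. Since $L_\pi(g)=0$, equation (1) gives

$$L_\pi(y,u)\le\Delta\big((y,u),\pi(y,u)\big)+\gamma\,p_u(\pi(y,u))\,\ell.\tag{5}$$

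Average over $u$, using (4) and the fact that $p_u(\pi(y,u))=1-\lambda$ for safe $u$. This yields $\ell\le4\gamma\epsilon\delta+\gamma(1-\lambda/2)\ell$, that is,

$$\ell\le\frac{4\gamma\epsilon\delta}{1-\gamma+\gamma\lambda/2}.$$

The denominator equals $1-\gamma$ in part (a) and is at least $\lambda/2=1/(4K)$ in part (b). In both parts $\ell\le2\gamma\epsilon\eta$. Substituting in (5) gives $L_\pi(y,u)\le(1+\eta)2\gamma\epsilon$. ■

The hardness does not depend on ties. If the payoffs in part (a) are multiplied by $1-\xi$ for a small $\xi>0$, then in case (I) the action $\tau_u$ has score $\xi$ and every other action scores less. The loss becomes $1-\xi$ times the bound, and case (II) still holds.

It also does not depend on having $V^*=0$. For any function $\Phi$, adding $\Phi(x)-\gamma\sum_{x'}P_{xx'}(a)\Phi(x')$ to the payoffs makes $V^*=\Phi$ and preserves all gaps (Ng et al., 1999). It therefore preserves $\Lambda_M$.

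We turn to consequences and to related settings.

**Task-dependent bounds.** A refined bound may rely on a well-chosen auxiliary object, such as a weighting of the states or a Lyapunov function. The following corollary covers such bounds even when the best object is hard to find.

**COROLLARY 1.** *Fix rational $\gamma\in(0,1)$ and $\epsilon,\eta>0$. Let $B(M)$ be computable in polynomial time, with $B(M)\ge\Lambda_M(\epsilon)$ for every task with discount factor $\gamma$. Unless P = NP, infinitely many such tasks satisfy*

$$B(M)\ge\frac{2\gamma\epsilon}{1-\gamma}\qquad\text{and}\qquad\Lambda_M(\infty)\le(1+\eta)\,2\gamma\epsilon .$$

*Unless NP = coNP, the same is true of every valid bound $B(M)=\min_\omega B'(M,\omega)$, where $B'$ is computable in polynomial time and $\omega$ ranges over strings of polynomial length.*

**Proof:** Suppose that only finitely many tasks satisfy both inequalities. Apart from these tasks, the output of the reduction in Theorem 1(a) has $B(M)<2\gamma\epsilon/(1-\gamma)$ exactly when the formula is unsatisfiable. The exceptions are avoided by taking enough disjoint copies of the Label Cover instance, which preserves its value. Unsatisfiability is then in P in the first case and in NP in the second. ■

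**Two actions and approximate payoffs.** The number of actions in Theorem 1 is a large constant. It can be reduced to two if (I) is relaxed slightly and the error in (II) is bounded by $\epsilon$. The same construction handles inexact payoffs.

Let $\Lambda_M(\epsilon,\alpha)$ be the worst-case loss when the greedy choice is made with any payoffs $\tilde R$ satisfying $\|\tilde R-R\|\le\alpha$. Thus $\Lambda_M(\epsilon,0)=\Lambda_M(\epsilon)$. Corollary 1 of Singh and Yee (1994) bounds this quantity by $(2\gamma\epsilon+2\alpha)/(1-\gamma)$.

**THEOREM 2.** *Fix rational $\gamma\in(0,1)$, $\epsilon>0$, $\alpha\ge0$, and $\eta\in(0,1)$. For tasks with two actions per state, it is NP-hard to distinguish*

$$\text{(I)}\ \ \Lambda_M(\epsilon,\alpha)\ge(1-\eta)\frac{2\gamma\epsilon+2\alpha}{1-\gamma}\qquad\text{from}\qquad\text{(II)}\ \ \Lambda_M(\epsilon,\alpha)\le(1+\eta)(2\gamma\epsilon+2\alpha).$$

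*Consequently, on these tasks $\Lambda_M(\epsilon,\alpha)$ can be approximated in polynomial time within a factor of $1/(1-\gamma)$, and within no smaller constant factor unless P = NP.*

A choice between two actions tests one linear inequality, so we first need hard systems of inequalities. Over unrestricted variables, the largest number of simultaneously satisfiable inequalities can be approximated within a factor of two (Amaldi & Kann, 1995). The lemma obtains a much wider gap by using nonnegativity. Its ingredients are familiar ones: several vertices compared at once (Feige, 1998), and random noise together with decoding from large coordinates, as in hardness proofs for halfspaces (Feldman et al., 2012).

**LEMMA.** *Fix a rational $\delta\in(0,1)$. Given an explicit rational probability distribution over inequalities $\langle\beta,z\rangle\ge1$ with integer coefficients, it is NP-hard to distinguish the following cases:*

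*(I) some vector $z$ with entries in $\{0,1\}$ satisfies the random inequality with probability at least $1-\delta$;*

*(II) every vector $z\ge0$ satisfies it with probability at most $\delta$.*

**Proof:** Let $n=\lceil4/\delta\rceil$, choose an integer $m$ with $(1-\delta/n)^m\le\delta/4$, and let $J=\lceil4m^2/\delta\rceil$. Take a Label Cover instance whose value is either 1 or at most $\delta'=\delta/(4n^2m^2)$. Put $r=|S|$ and $q=(n+2)r$. The variables are $z(u,s)$ for $u\in U$ and $s\in S$.

Draw the following three objects independently:

- a uniform $w\in W$, with independent uniform neighbors $u_1,\dots,u_n$ of $w$;
- independent uniform exponents $e(\sigma)\in\{1,\dots,J\}$, one for each $\sigma\in\Sigma$;
- a set $\Gamma\subseteq\{1,\dots,n\}\times S$ that contains each pair independently with probability $\delta/n$.

The *term* of a pair $(i,s)$ is $q^{e(\phi_{u_iw}(s))}z(u_i,s)$. Let $F_i$ be the sum of the $r$ terms with index $i$. The random inequality is

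$$nF_1-\sum_{i=1}^nF_i+\sum_{s\in S}z(u_1,s)-q^{2J+1}\sum_{(i,s)\in\Gamma}z(u_i,s)\ \ge\ 1.\tag{6}$$

Each $w$ gives a bounded number of outcomes, so the distribution can be listed in polynomial time.

If the value is 1, let $z$ indicate the labels on $U$ of a labeling that satisfies every edge. Then all the $F_i$ are equal, and $\sum_sz(u_1,s)=1$. With probability at least $1-\delta$, the set $\Gamma$ avoids the $n$ pairs with $z(u_i,s)=1$. In that event (6) holds.

Now suppose that the value is at most $\delta'$, and fix $z\ge0$. The *list* of $u$ consists of the $\min(m,r)$ labels with the largest $z(u,s)$, ties being broken in a fixed way. For a given draw, let

$$Z=\max_{i,s}z(u_i,s),\qquad H=\{(i,s):z(u_i,s)\ge q^{-J}Z\},$$

and let $\mu$ be the largest term. Say that index $i$ *dominates* if $Z>0$ and every term with another index is at most $\mu/q$. We show that each of the following four events has probability at most $\delta/4$.

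1. *$|H|>m$ and $\Gamma\cap H=\emptyset$.* The set $\Gamma$ is independent of $H$, so the bound follows from the choice of $m$.

2. *For some $i\ne i'$, the lists of $u_i$ and $u_{i'}$ contain labels with the same image at $w$.* Let $\rho$ be the probability of this for one fixed pair of indices. Label each $u$ by a uniform member of its list. Independently, label each $w$ by the image of a uniform member of the list of a uniform neighbor. By regularity, the expected fraction of satisfied edges is at least $\rho/m^2$. Hence $\rho\le m^2\delta'$, and a union bound over pairs of indices gives at most $\delta/4$.

3. *$Z>0$, $|H|\le m$, event 2 does not occur, and two members of $H$ with different indices have terms whose ratio lies strictly between $1/q$ and $q$.* Condition on $w,u_1,\dots,u_n$, which determine the first three requirements. Since $|H|\le m$, each $(i,s)\in H$ has $s$ on the list of $u_i$. Members of $H$ with different indices therefore have different images at $w$, and so they have independent exponents. Given one of these exponents, at most two values of the other put the ratio in the stated range. The probability is at most $(m^2/2)(2/J)\le\delta/4$.

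4. *Index 1 dominates.* At most one index dominates, and the indices are exchangeable. The probability is at most $1/n\le\delta/4$.

Suppose that (6) holds and none of these events occurs. Clearly $Z>0$. The positive contributions to the left side of (6) total at most $(n+1)rq^JZ<q^{J+1}Z$. A member of $\Gamma\cap H$ would subtract at least $q^{J+1}Z$. Thus $\Gamma\cap H=\emptyset$, and $|H|\le m$ because event 1 does not occur.

We have $\mu\ge qZ$, while every pair outside $H$ has a term smaller than $Z\le\mu/q$. The largest term therefore belongs to a pair in $H$. Because events 2 and 3 do not occur, the index of that pair dominates. Because event 4 does not occur, that index is not 1. The left side of (6) is then at most

$$\frac{nr\mu}{q}-\mu+\frac{r\mu}{q}<0,$$

a contradiction. Hence (6) holds with probability at most $\delta$. ■

**Proof of Theorem 2:** Apply the lemma with $\delta=\eta(1-\gamma)/2$, and let $\nu$ be the resulting distribution. After scaling, inequality $j$ reads $\langle\beta_j^+-\beta_j^-,z\rangle\ge\theta_j$, where $\theta_j>0$ and the vectors $\beta_j^\pm$ are nonnegative with coordinate sums $|\beta_j^\pm|\le1$. Put

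$$c_j=1-\delta|\beta_j^+|+\delta\theta_j\ \ge\ 1-\delta.$$

The states are the pairs $(y,j)$, where $y$ is a variable or one of two new symbols, *high* and *low*. Both actions at $(y,j)$ lead to a state $(y',j')$ in which $j'$ is drawn from $\nu$ independently of $y'$.

- Action $a$ has payoff zero. It selects each variable $y'$ with probability $\delta\beta_j^-(y')$, and it selects *low* with the remaining probability.
- Action $b$ has payoff $-(2\gamma\epsilon c_j+2\alpha)$. It selects each variable $y'$ with probability $\delta\beta_j^+(y')$, and it selects *high* with the remaining probability.

Again $V^*=0$ and $\Delta=-R$. For $\|\tilde V\|\le\epsilon$, define

$$z(y)=\frac12+\frac1{2\epsilon}\sum_j\nu(j)\tilde V(y,j)\in[0,1].$$

Payoff errors can favor $b$ over $a$ by at most $2\alpha$. So $b$ can be greedy at $(y,j)$ only if

$$(1-\delta|\beta_j^+|)\,z(\textit{high})-(1-\delta|\beta_j^-|)\,z(\textit{low})+\delta\langle\beta_j^+-\beta_j^-,z\rangle\ \ge\ c_j.\tag{7}$$

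Since $z(\textit{high})\le1$ and $z(\textit{low})\ge0$, condition (7) implies that $z$ satisfies inequality $j$. It also implies $c_j\le1$, because its left side is a difference of two averages of $z$.

In case (II) of the lemma, a greedy policy therefore takes $b$ with probability at most $\delta$ at each step after the first. Each use of $b$ costs at most $2\gamma\epsilon+2\alpha$. The loss is at most

$$(2\gamma\epsilon+2\alpha)\Big(1+\frac{\gamma\delta}{1-\gamma}\Big)\le(1+\eta)(2\gamma\epsilon+2\alpha).$$

In case (I), extend the given binary vector by $z(\textit{high})=1$ and $z(\textit{low})=0$, and set $\tilde V(y,j)=\epsilon(2z(y)-1)$. Let $\tilde R$ raise the payoff of $b$ by $\alpha$ and lower that of $a$ by $\alpha$. The policy that takes $b$ exactly when $z$ satisfies inequality $j$ is then greedy. From a state where it takes $b$, its loss is at least

$$(1-\delta)(2\gamma\epsilon+2\alpha)\Big(1+\frac{\gamma(1-\delta)}{1-\gamma}\Big)\ge(1-\delta)^2\,\frac{2\gamma\epsilon+2\alpha}{1-\gamma},$$

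and $(1-\delta)^2\ge1-\eta$.

Taking $\eta$ small excludes every constant factor below $1/(1-\gamma)$. That factor itself is achieved as in (2), with $\tilde R$ added to the unknowns of the linear programs. ■

**Q-learning.** For an action-value function $\tilde Q$ within $\epsilon$ of the optimal one, $Q^*$, Singh and Yee give the bound $2\epsilon/(1-\gamma)$. Although its proof parallels the one for state values, this bound can be made exact on every task by an elementary computation.

**PROPOSITION.** *The maximum of $L_\pi(x)$ over all states $x$, all $\tilde Q$ with $\|\tilde Q-Q^*\|\le\epsilon$, and all policies $\pi$ greedy for $\tilde Q$ is computable in polynomial time.*

**Proof:** A greedy action has gap at most $2\epsilon$. Conversely, any policy that uses only such actions becomes greedy when $Q^*$ is raised by $\epsilon$ on the policy's actions and lowered by $\epsilon$ on all others. By (1), the maximum is the largest optimal value in the task that keeps only these actions and has payoffs $\Delta$. Linear programming computes it. ■

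The difference is that an error in $\tilde Q(x,a)$ affects one decision, whereas an error in $\tilde V(x)$ affects the decisions at all predecessors of $x$.

**Bellman residuals.** Williams and Baird (1993) show that the loss is also at most $2\gamma\epsilon/(1-\gamma)$ under the checkable hypothesis $\|T\tilde V-\tilde V\|\le\epsilon$. Their bound is equally hard to improve.

**COROLLARY 2.** *Theorem 1(a) remains true when $\Lambda_M(\epsilon)$ is defined by the constraint $\|T\tilde V-\tilde V\|\le\epsilon$.*

**Proof:** Case (II) already covers every $\tilde V$. For the function $\tilde V$ constructed in case (I), the largest score is zero, so $T\tilde V=-\gamma\epsilon$ at every state. The function $V'=\tilde V-\gamma\epsilon/(1-\gamma)$ has the same greedy policies. It satisfies $TV'-V'=-\tilde V$, which has norm $\epsilon$. ■

**Lookahead.** A depth-$h$ lookahead policy is one that is greedy for $T^{h-1}\tilde V$. Since $T$ contracts errors by $\gamma$, its loss is at most $2\gamma^h\epsilon/(1-\gamma)$ when $\|\tilde V-V^*\|\le\epsilon$.

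**COROLLARY 3.** *For each fixed $h\ge1$, Theorem 1(a) holds for depth-$h$ lookahead policies, with $2\gamma^h\epsilon$ in place of $2\gamma\epsilon$ in both cases.*

**Proof:** Build the task of Theorem 1(a) for accuracy $\gamma^{h-1}\epsilon$, and omit the unreachable state $g$. Replace the component $y$ of the state by a queue $(y_1,\dots,y_h)$. Each transition discards $y_1$ and appends the newly drawn $y'$.

For every $\tilde V$, induction shows that $T^i\tilde V$ depends only on $y_{i+1},\dots,y_h$ and $u$, for $0\le i<h$. Thus $T^{h-1}\tilde V$ is a function of $(y_h,u)$. The bound on greedy gaps in the proof of Theorem 1 applies to this function, and (II) follows as before.

For (I), let $f(y)$ be $\epsilon$ if $y$ has the form $(w,\tau(w))$ and $-\epsilon$ otherwise, and set $\tilde V=f(y_1)$. Since the largest payoff at each state is zero, $T^i\tilde V=\gamma^if(y_{i+1})$ for $0\le i<h$. So $T^{h-1}\tilde V$ is the function used for case (I) of Theorem 1 at accuracy $\gamma^{h-1}\epsilon$. ■

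## 3. Discussion

The factor $1/(1-\gamma)$ in the bound of Singh and Yee is known to be necessary on some tasks. The theorems show that, unless P = NP, an efficient analysis must also pay it on some tasks where it is unnecessary. In particular, the accuracy that a task requires cannot be estimated within any finite factor. Fix a tolerable loss strictly between $2\gamma\epsilon$ and $2\gamma\epsilon/(1-\gamma)$. By Theorem 1(a), it is NP-hard to decide whether accuracy $\epsilon$ is insufficient or no accuracy is needed at all.

Singh and Yee also warn that a small discounted loss can conceal a failure to reach a goal, and they advise formulating tasks so that important behavior survives small errors. The tasks of Theorem 1(b), with $g$ regarded as the goal, show that checking this is hard when actions may have different costs. In case (I), an error of $\epsilon$ keeps a greedy agent away from $g$ forever. In case (II), under any error up to $K\epsilon$, each step after the first enters $g$ with probability at least $1/(4K)$. The expected time to the goal is then at most $4K+1$.

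Two restrictions on these results should be kept in mind. First, they concern bounds that use the task and the size of the error. Once a particular $\tilde V$ is given, its greedy policy can simply be evaluated.

Second, hardness at a fixed discount factor needs tasks with wide branching. Suppose that the number of actions and the number of successors of each action are both bounded. For a fixed $t$, one can enumerate the action choices within $t$ steps of each state and test each combination by a linear program. This gives the largest expected discounted sum $D_t$ of the first $t$ gaps, and (1) shows that $D_t\le\Lambda_M(\epsilon)\le D_t/(1-\gamma^t)$. On such tasks, for fixed $\gamma$, every constant factor above 1 is achievable in polynomial time. We leave open the best factor for these tasks when the horizon grows with their size.

## References

Amaldi, E. and Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science, 147*, 181–210.

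Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*(3), 501–555.

Bertsekas, D.P. (1987). *Dynamic Programming: Deterministic and Stochastic Models.* Prentice Hall.

Bertsekas, D.P. and Tsitsiklis, J.N. (1996). *Neuro-Dynamic Programming.* Athena Scientific.

Farahmand, A.-m. (2011). Action-gap phenomenon in reinforcement learning. In *Advances in Neural Information Processing Systems 24*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM, 45*(4), 634–652.

Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. (2012). Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing, 41*(6), 1558–1590.

Hansson, A. and Wahlberg, B. (2026). Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965.

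Kitamura, T., Ghosh, A., Ayoub, A., Chu, T.D., and Szepesvári, C. (2026). Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.

Lu, T., Schuurmans, D., and Boutilier, C. (2018). Non-delusional Q-learning and value-iteration. In *Advances in Neural Information Processing Systems 31*.

Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization, 46*(2), 541–561.

Ng, A.Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of the Sixteenth International Conference on Machine Learning*, 278–287.

Petrik, M. and Zilberstein, S. (2011). Robust approximate bilinear programming for value function approximation. *Journal of Machine Learning Research, 12*, 3027–3063.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*(3), 763–803.

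Singh, S.P. and Yee, R.C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning, 16*, 227–233.

Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research, 38*(1), 153–183.

Williams, R.J. and Baird, L.C. (1993). Tight performance bounds on greedy policies based on imperfect value functions. Technical Report NU-CCS-93-14, College of Computer Science, Northeastern University.
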